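\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Consistency of Hermite Series Distribution Function Estimators
via a Single Sample Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gauss-Hermite distribution function estimator is the integral of a
truncated Hermite series density estimator. It is used to follow the
quantiles of a data stream. Stephanou, Varughese and Macdonald proved that it
is mean square consistent on the half line, with error
$x\,O(n^{-2r/(2r+1)})$ at the point $x$ for densities of smoothness $r$.
Their proof rests on a theorem about density estimation, which in turn rests
on the asymptotic theory of Hermite polynomials. We give a complete proof, of
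about a page, that needs neither. The estimator is the sample mean of one
function, and that function is bounded through the $L_2$ norm of its
derivative. All we use about the Hermite functions is that they form an
orthonormal basis and satisfy the two usual recurrences. The constants are
explicit, the moment condition disappears, and the exponentially weighted
estimator is covered as well. An appendix shows that the same hypotheses in
fact give the rate $n^{-1}$ at each fixed point.
\end{abstract}

\section{Introduction}

When data arrive in a stream that is too long to store, a distribution has to
be described by a few numbers that are cheap to update. Hermite coefficients
suit this purpose, since each is estimated by a running average. Let
$X_1,\dots,X_n$ be i.i.d.\ with a density $f\in L_2$ supported on
$[0,\infty)$ and cumulative distribution function (CDF) $F$. With $h_k$ the
normalised Hermite functions, the estimator of Stephanou, Varughese and
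Macdonald \cite{svm} is
\begin{equation}\label{estimator}
\hat F_N(x)=\int_0^x \hat f_N(y)\,dy,\qquad
\hat f_N=\sum_{k=0}^N \hat a_k h_k,\qquad
\hat a_k=\frac1n\sum_{i=1}^n h_k(X_i).
\end{equation}
Their main result \cite[Theorems 1 and 2]{svm} assumes $E|X|^{2/3}<\infty$.
It states that the mean squared error (MSE) of $\hat F_N(x)$ tends to zero
when $N\to\infty$ and $N^{1/2}/n\to0$, and that the MSE is
$x\,O(n^{-2r/(2r+1)})$ when $f$ has $r$ derivatives,
$(y-\frac{d}{dy})^rf\in L_2$ and $N\sim n^{2/(2r+1)}$. Theorems 3 and 4 of
\cite{svm} are integrated versions, and Theorems 5 and 6 treat exponentially
weighted coefficients.

The proof in \cite{svm} has three layers. First the MSE is bounded by $x$
times the mean integrated squared error (MISE) of $\hat f_N$. Next the MISE
is bounded by a theorem of Greblicki and Pawlak \cite{gp}, which estimates
the variance of each coefficient separately. Finally, those variance
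estimates use the inequalities
\[
|h_k(y)|\le c_a(k+1)^{-1/4}\quad(|y|\le a),\qquad
|h_k(y)|\le d_a|y|^{1/3}(k+1)^{-1/4}\quad(|y|\ge a).
\]
The difficulty lies in this last layer. The inequalities come from the large
degree asymptotics of the Hermite polynomials, including their behaviour near
the largest zero \cite[Chapter 8]{szego}. The factor $|y|^{1/3}$ is the
origin of the moment condition.

Later work has treated the whole real line \cite{sv} and asymptotic normality
\cite{hk}. The shortest route to the theorem that we can assemble from the
literature keeps the passage through the MISE and replaces the two
inequalities by the bound $\sup_y\sum_{k\le N}h_k(y)^2=O(N^{1/2})$. This
already removes the moment condition. The bound is Lemma 1 of Comte and
Lacour \cite{cl} (see \cite[Section 3.3]{cm}), and it is also part of the
theory of Christoffel functions for Freud weights \cite{ll}. Quoting it
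leaves the analytic work to those sources. As we recall it, the proof in
\cite{cl} again goes through pointwise estimates of the individual $h_k$.

In this article we dispense with both the MISE and the pointwise estimates.
We write $\hat F_N(x)$ as the sample mean of a single function $u$, the
projection of the indicator of $[0,x]$ onto the span of $h_0,\dots,h_N$. The
whole variance calculation is then the chain
\[
n\operatorname{Var}\hat F_N(x)\;\le\;\|u\|_\infty^2\;\le\;\|u\|\,\|u'\|
\;\le\;\sqrt{2N+2}\,\|u\|^2\;\le\;\sqrt{2N+2}\;x ,
\]
where $\|\cdot\|$ is the $L_2$ norm.

The tools are classical, and the contribution is the observation that they
suffice. Moving a projection from the data to the test function is a familiar
step for plug-in estimators (see \cite{br} for that subject). Combining the
one dimensional Sobolev inequality with an inverse inequality is routine in
the analysis of spectral methods (see \cite{stw}). The outcome,
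Proposition \ref{sup}, is an equivalent form of the bound in \cite{cl}, with
an explicit constant. The bias is handled as before, by the integration by
parts of Schwartz \cite{schwartz} and Walter \cite{walter}. Each of these
steps is proved below.

Section \ref{background} fixes notation and rewrites the estimator. Section
\ref{static} proves the main result, and Section \ref{dynamic} treats
exponential weighting. We conclude in Section \ref{conclusion}. The proofs do
not depend on the two appendices, which sharpen the rate and comment on the
smoothness hypothesis.

\section{Background}\label{background}

\subsection{Hermite Functions}

Write $\ip{\cdot}{\cdot}$ for the inner product of $L_2=L_2(\mathbb R)$. The
functions
\[
h_k(y)=(2^kk!\sqrt\pi)^{-1/2}e^{-y^2/2}H_k(y),\qquad
H_k(y)=(-1)^ke^{y^2}\frac{d^k}{dy^k}e^{-y^2},\qquad k\ge0,
\]
form an orthonormal basis of $L_2$. Put $A=y-\frac{d}{dy}$ and
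$A^*=y+\frac{d}{dy}$. The recurrences $H_{k+1}=2yH_k-H_k'$ and
$H_k'=2kH_{k-1}$ then read
\begin{equation}\label{ladder}
Ah_k=\sqrt{2k+2}\;h_{k+1},\qquad A^*h_k=\sqrt{2k}\;h_{k-1},
\end{equation}
with $A^*h_0=0$. See \cite[Chapter 5]{szego} for these facts. Let $P_N$ be
the orthogonal projection onto the span of $h_0,\dots,h_N$.

\subsection{The Estimator as a Sample Mean}

Fix $x\ge0$ and split the indicator $g=\mathbf 1_{[0,x]}$ into its orthogonal
parts:
\begin{equation}\label{split}
u=P_Ng,\qquad v=g-u,\qquad \|u\|^2+\|v\|^2=x .
\end{equation}
Since $u=\sum_{k\le N}\bigl(\int_0^xh_k\bigr)h_k$, definition
\eqref{estimator} says that
\begin{equation}\label{mean}
\hat F_N(x)=\frac1n\sum_{i=1}^n u(X_i).
\end{equation}
Moreover $F(x)=\ip gf$, and $v$ is orthogonal to $P_Nf$. The bias is
therefore
\begin{equation}\label{bias}
\ip uf-F(x)=-\ip{v}{f}=-\ip{v}{f-P_Nf}.
\end{equation}

\section{Quality of the CDF Estimate}\label{quality}

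Densities are taken to lie in $L_2$, which is the standing assumption of
\cite[Section 2.2]{svm}. Besides the MSE we consider the integrated criterion
of \cite{svm}, and we write $\mu$ for the mean:
\[
\overline{\omega^2}=\int_0^\infty E|\hat F_N(x)-F(x)|^2f(x)\,dx,\qquad
\mu=\int_0^\infty xf(x)\,dx .
\]

\subsection{The Gauss-Hermite Estimator}\label{static}

The first proposition controls the variance and the second controls the bias.

\begin{proposition}\label{sup}
Suppose $u$ is a linear combination of $h_0,\dots,h_N$. Then
\[
\|u\|_\infty^2\le\sqrt{2N+2}\;\|u\|^2 .
\]
\end{proposition}

\begin{proof}
By \eqref{ladder} and orthonormality, both $\|Au\|$ and $\|A^*u\|$ are at
most $\sqrt{2N+2}\,\|u\|$. So is $\|u'\|$, because $2u'=A^*u-Au$. As $u$
vanishes at $\pm\infty$, for every $y$ we have
\[
u(y)^2=\int_{-\infty}^y uu'-\int_y^\infty uu'
\le\|u\|\,\|u'\|\le\sqrt{2N+2}\;\|u\|^2. \qedhere
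\]
\end{proof}

\begin{proposition}\label{tail}
Suppose a function $f\in L_2$ has $r\ge1$ derivatives on $\mathbb R$ and
$A^rf\in L_2$. Let $a_k=\ip f{h_k}$. Then
\[
(2N+2)^r\,\|f-P_Nf\|^2\le\sum_{k=0}^\infty(2k+2)^ra_k^2\le\|A^rf\|^2 .
\]
\end{proposition}

\begin{proof}
The first inequality holds because $\|f-P_Nf\|^2=\sum_{k>N}a_k^2$. The second
follows from Bessel's inequality for $A^rf$, since integration by parts and
\eqref{ladder} give
\[
\ip{A^rf}{h_{k+r}}=\ip f{(A^*)^rh_{k+r}}
=\sqrt{(2k+2)(2k+4)\cdots(2k+2r)}\;a_k .
\]
To see that there are no boundary terms, integrate by parts first against
$\varphi_R(y)=\chi(y/R)h_{k+r}(y)$, where $\chi$ is smooth, compactly
supported and equal to $1$ near $0$.\footnote{Continuity of $f^{(r)}$ is not
needed. It differs from $(-1)^rA^rf$ by a continuous function, so it is
locally integrable, and an everywhere differentiable function with locally
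integrable derivative is locally absolutely continuous
\cite[Theorem 7.21]{rudin}.} For $R\ge1$, both $\varphi_R$ and
$(A^*)^r\varphi_R$ are dominated by a fixed polynomial times $e^{-y^2/2}$, so
we may let $R\to\infty$.
\end{proof}

We can now prove the main result. It contains Theorems 1--4 of \cite{svm},
and the pointwise statements require no moment condition.

\begin{theorem}\label{main}
Suppose $f\in L_2$ is a density supported on $[0,\infty)$. For all $n\ge1$,
$N\ge0$ and $x\ge0$,
\begin{equation}\label{mainbound}
E|\hat F_N(x)-F(x)|^2\le
x\left[\frac{\sqrt{2N+2}}{n}+\|f-P_Nf\|^2\right].
\end{equation}
In particular:
\begin{enumerate}
\item[(a)] If $N\to\infty$ and $N^{1/2}/n\to0$, then
$E|\hat F_N(x)-F(x)|^2\to0$.
\item[(b)] If $f$ has $r\ge1$ derivatives on $\mathbb R$, $A^rf\in L_2$ and
$N$ is of exact order $n^{2/(2r+1)}$, then
\[
E|\hat F_N(x)-F(x)|^2=x\,O\bigl(n^{-2r/(2r+1)}\bigr),
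\]
with a constant independent of $x$.
\item[(c)] If also $\mu<\infty$, then $\overline{\omega^2}\to0$ in case (a)
and $\overline{\omega^2}=O(n^{-2r/(2r+1)})$ in case (b).
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{mean}, Proposition \ref{sup} and \eqref{split},
\[
\operatorname{Var}\hat F_N(x)\le\frac{\|u\|_\infty^2}{n}
\le\frac{x\sqrt{2N+2}}{n}.
\]
By \eqref{bias} and \eqref{split}, the squared bias is at most
$x\|f-P_Nf\|^2$. Adding the two gives \eqref{mainbound}.

Part (a) follows because $P_Nf\to f$ in $L_2$. In case (b), Proposition
\ref{tail} bounds the bracket in \eqref{mainbound} by
\[
\frac{\sqrt{2N+2}}{n}+\frac{\|A^rf\|^2}{(2N+2)^{r}},
\]
and both terms are $O(n^{-2r/(2r+1)})$. For (c), integrate \eqref{mainbound}
against $f(x)\,dx$, which replaces the factor $x$ by $\mu$.
\end{proof}

\begin{remark}
The bound passes to quantiles by the mean value argument of
\cite[Theorem 7]{svm}. Let $F(x_p)=p$, let $I\subset[0,\infty)$ be a compact
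interval containing $x_p$, and let $d>0$. Let $G$ be the event that
$\hat f_N\ge d$ on $I$ and $\hat F_N(\hat x_p)=p$ for some $\hat x_p\in I$.
On $G$ we have $d\,|\hat x_p-x_p|\le|\hat F_N(x_p)-F(x_p)|$. Hence
$E[\,|\hat x_p-x_p|^2\mathbf 1_G]$ is at most $d^{-2}$ times the right side
of \eqref{mainbound} at $x=x_p$.
\end{remark}

\subsection{The Exponentially Weighted Estimator}\label{dynamic}

For streams that change over time, the scheme of \cite{svm} starts from
$\hat a_k=h_k(X_0)$ and replaces $\hat a_k$ by
$(1-\lambda)\hat a_k+\lambda h_k(X_i)$ when $X_i$ arrives. Here
$0<\lambda\le1$. After $n$ updates, \eqref{mean} becomes
\[
\hat F_N(x)=\sum_{i=0}^nw_i\,u(X_i),\qquad
w_0=(1-\lambda)^n,\qquad w_i=\lambda(1-\lambda)^{n-i}\quad(i\ge1).
\]
The weights sum to one, and their squares sum to
\[
W_n=\frac{\lambda}{2-\lambda}\left[1-(1-\lambda)^{2n}\right]+(1-\lambda)^{2n}.
\]
A single statement covers both i.i.d.\ data and data with a change point.

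\begin{theorem}\label{weighted}
Suppose $X_0,\dots,X_{s+t}$ are independent, the first $s+1$ with density
$f_1$ and the last $t$ with density $f_2$. Suppose $f_2\in L_2$ is supported
on $[0,\infty)$ and has CDF $F_2$. Let $\Delta=\int|f_1-f_2|\le2$. Then for
all $x\ge0$,
\[
E|\hat F_N(x)-F_2(x)|^2\le
x\left[\sqrt{2N+2}\,\bigl(W_{s+t}+\Delta^2(1-\lambda)^{2t}\bigr)
+\|f_2-P_Nf_2\|^2\right].
\]
\end{theorem}

\begin{proof}
The variance is at most $W_{s+t}\|u\|_\infty^2\le xW_{s+t}\sqrt{2N+2}$. The
first $s+1$ weights sum to $\rho=(1-\lambda)^t$. By \eqref{bias} applied to
$f_2$, the bias equals
\[
\rho\int u\,(f_1-f_2)-\ip v{f_2-P_Nf_2}.
\]
By Proposition \ref{sup}, its absolute value is at most
$\rho\Delta(2N+2)^{1/4}\|u\|+\|f_2-P_Nf_2\|\,\|v\|$. The Cauchy-Schwarz
inequality in $\mathbb R^2$ and \eqref{split} bound the square of this by
$x\,[\rho^2\Delta^2\sqrt{2N+2}+\|f_2-P_Nf_2\|^2]$.
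\end{proof}

When $f_2$ satisfies the hypotheses of Proposition \ref{tail}, the last term
in the bracket is $O(N^{-r})$. Using $\Delta^2\le4$ then gives Theorem 6 of
\cite{svm}. Taking $f_1=f_2$ gives Theorem 5 there, since $\Delta=0$ and
$W_n\to\lambda/(2-\lambda)$. In both cases the statement about
$\overline{\omega^2}$ follows by integrating against $f_2(x)\,dx$.

\section{Conclusion}\label{conclusion}

We have obtained all six CDF theorems of \cite{svm} from the mean and
variance of one function of the data. The factor $N^{1/2}$ in the variance
was previously drawn from the asymptotics of Hermite polynomials. Here it is
just the coefficient $\sqrt{2k+2}$ of the recurrence \eqref{ladder} at $k=N$.
Because the bound on $u$ is uniform, the law of the observations plays no
part in the variance estimate. This is why no moment condition is needed, and
why weights and change points take only a few more lines.

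\appendix

\section{The Exact Rate at a Fixed Point}

The rate in Theorem \ref{main}(b) is slower than the rate $n^{-1}$ of the
empirical distribution function $\tilde F_n(x)=\frac1n\sum_ig(X_i)$ and of
kernel estimators. This is noted as a drawback in \cite{svm,hk}. At a fixed
$x$, the representation \eqref{mean} shows that the estimator
\eqref{estimator} loses nothing to first order.

\begin{theorem}
Suppose $f$ is as in Theorem \ref{main}(b) and $N\ge c\,n^{2/(2r+1)}$ for
some $c>0$. Then for each fixed $x\ge0$, as $n\to\infty$,
\[
nE|\hat F_N(x)-\tilde F_n(x)|^2\to0,\qquad
nE|\hat F_N(x)-F(x)|^2\to F(x)\bigl(1-F(x)\bigr).
\]
\end{theorem}

\begin{proof}
For any finite sum $q=\sum c_kh_k$, the proof of Proposition \ref{sup} gives
\[
\|q\|_\infty^2\le\|q\|\,\|q'\|\le\|Aq\|^2=\sum(2k+2)c_k^2 .
\]
By Proposition \ref{tail}, the Hermite series of $f$ is therefore uniformly
Cauchy, so $f$ is bounded. Now $\tilde F_n(x)-\hat F_N(x)$ is the sample mean
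of $v$, and \eqref{bias} yields
\begin{equation}\label{compare}
nE|\hat F_N(x)-\tilde F_n(x)|^2\le
\|v\|^2\left(\|f\|_\infty+n\|f-P_Nf\|^2\right).
\end{equation}
The series in Proposition \ref{tail} converges, so $\|f-P_Nf\|^2=o(N^{-r})$.

To bound $\|v\|$, let $\delta=(2N+2)^{-1/2}$. Choose a smooth function
$g_\delta$ with values in $[0,1]$ that equals $1$ on $[0,x]$, vanishes
outside $[-\delta,x+\delta]$ and satisfies $|g_\delta'|\le2/\delta$. Since
$\|v\|\le\|g-P_Ng_\delta\|$, Proposition \ref{tail} applied to $g_\delta$
with $r=1$ gives
\[
\|v\|\le\|g-g_\delta\|+\delta\|Ag_\delta\|
\le\sqrt{2\delta}+\delta\left((x+1)^{3/2}+\sqrt{8/\delta}\right)=O(N^{-1/4}).
\]
The right side of \eqref{compare} is thus $O(N^{-1/2})+o(nN^{-r-1/2})$, which
tends to zero. The second limit follows from Minkowski's inequality and
$nE|\tilde F_n(x)-F(x)|^2=F(x)(1-F(x))$.
\end{proof}

\section{The Smoothness Hypothesis}

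In Theorem \ref{main}(b) the derivatives are taken on all of $\mathbb R$, as
in the theorem of \cite{gp} on which \cite{svm} relies. The remark on power
laws in \cite{svm} checks them on the support only. We show that the rate is
false under that weaker reading, so the hypothesis has to be understood as we
have stated it.

Take the half-normal density $f=c\,h_0\mathbf 1_{[0,\infty)}$. It has all
moments, and on its support $A^rf$ is a multiple of $h_r$ for every $r$. By
\eqref{ladder} we have $(h_0h_{k-1})'=-\sqrt{2k}\,h_0h_k$, so
\[
a_k=c\,h_0(0)\,h_{k-1}(0)/\sqrt{2k},\qquad k\ge1 .
\]
Since $h_{2m}(0)^2=\pi^{-1/2}4^{-m}\binom{2m}{m}$, the numbers $|a_k|$ with
$k$ odd are of exact order $k^{-3/4}$.

Suppose the rate held at some $x>0$ with $r=5$ and
$N=\lfloor n^{2/11}\rfloor$, a sequence that takes every positive integer
value. Put $b_k=\ip g{h_k}$. By \eqref{bias},
$\sum_{k>N}a_kb_k=O(N^{-5/2})$. Hence $a_kb_k=O(k^{-5/2})$, and
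$b_k=O(k^{-7/4})$ for odd $k$. Proposition \ref{sup} gives
$\|h_k\|_\infty\le(2k+2)^{1/4}$, so $\sum_{k\text{ odd}}b_kh_k$ converges
uniformly to a continuous function. But its sum equals
$\frac12[g(y)-g(-y)]$ almost everywhere, and this function jumps at $0$. This
is a contradiction.

\begin{thebibliography}{99}

\bibitem{br} P.~J. Bickel and Y. Ritov (2003). Nonparametric estimators which
can be ``plugged-in''. \emph{Ann. Statist.} \textbf{31}, 1033--1053.

\bibitem{cl} F. Comte and C. Lacour (2023). Non compact estimation of the
conditional density from direct or noisy data. \emph{Ann. Inst. Henri
Poincar\'e Probab. Stat.} \textbf{59}. Preprint hal-03276251.

\bibitem{cm} F. Comte and N. Marie (2024). Nonparametric estimation of the
transition density function for diffusion processes. arXiv:2404.00157.

\bibitem{gp} W. Greblicki and M. Pawlak (1984). Hermite series estimates of a
probability density and its derivatives. \emph{J. Multivariate Anal.}
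\textbf{15}, 174--182.

\bibitem{hk} A. Hanebeck and B. Klar (2021). Smooth distribution function
estimation for lifetime distributions using Szasz-Mirakyan operators.
\emph{Ann. Inst. Statist. Math.} \textbf{73}. arXiv:2005.09994.

\bibitem{ll} A.~L. Levin and D.~S. Lubinsky (1992). Christoffel functions,
orthogonal polynomials, and Nevai's conjecture for Freud weights.
\emph{Constr. Approx.} \textbf{8}, 463--535.

\bibitem{rudin} W. Rudin (1987). \emph{Real and Complex Analysis}, 3rd ed.
McGraw-Hill.

\bibitem{schwartz} S.~C. Schwartz (1967). Estimation of probability density
by an orthogonal series. \emph{Ann. Math. Statist.} \textbf{38}, 1261--1265.

\bibitem{stw} J. Shen, T. Tang and L.-L. Wang (2011). \emph{Spectral Methods:
Algorithms, Analysis and Applications}. Springer.

\bibitem{sv} M. Stephanou and M. Varughese (2021). On the properties of
Hermite series based distribution function estimators. \emph{Metrika}
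\textbf{84}, 535--559.

\bibitem{svm} M. Stephanou, M. Varughese and I. Macdonald (2017). Sequential
quantiles via Hermite series density estimation. \emph{Electron. J. Stat.}
\textbf{11}, 570--607. arXiv:1507.05073.

\bibitem{szego} G. Szeg\H{o} (1975). \emph{Orthogonal Polynomials}, 4th ed.
American Mathematical Society.

\bibitem{walter} G.~G. Walter (1977). Properties of Hermite series estimation
of probability density. \emph{Ann. Statist.} \textbf{5}, 1258--1264.

\end{thebibliography}

\end{document}
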